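# Sharp Limits on Recovering Multi-Site Tail Dependence of Pareto Scale Mixtures under a Log-Laplace Nugget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Zhang and Shaby show that a log-Laplace nugget changes the pairwise tail dependence coefficients of a scale mixture only by constant factors. Their condition is that the ratio $a$ of the nugget's tail index to that of the smooth process is at least two. We determine how far this equivalence extends to $D$ sites. Let $\theta_k^*$ be the rate at which the smooth process is extreme at $k$ or more sites. We ask within what factor it can be located from $n$ nuggeted replicates, when $a\ge2$ is known, the smooth process is a Pareto scale mixture with an arbitrary bounded profile, and $\theta_k^*\ge1/D$. For $n\ge D^6$, and for $k$ fixed or $k=D$, the best factor has exact order
$$\left(1+D/\log^3 n\right)^{1/(a+2/k)}.$$
If also $\log n=D^{o(1)}$, it equals $\{k(D-k+1)\}^{1/(a+2/k)}D^{o(1)}$ uniformly in $k$. The lower bounds come from explicit pairs of smooth processes with identical bivariate margins, and do not need $n\ge D^6$.

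**Keywords:** Deconvolution, Extremal coefficient, Minimax lower bound, Tail dependence

## 1. Introduction

A nugget is attractive in spatial extremes because it simplifies the likelihood while seeming to leave the tail dependence in place. For two sites there is a theorem to this effect. In this work, we measure how much tail dependence a nugget can conceal when there are many sites.

Regional risk depends on how many locations are extreme at once. Random scale mixtures are a common model for such events (Huser and Wadsworth, 2019; Shi et al., 2026b), but their censored likelihoods are expensive. Zhang et al. (2022) therefore added independent noise at each site. Shi et al. (2026a) made the noise multiplicative and log-Laplace, and fitted the resulting model at 590 stations. Their Theorem 2 compares the nuggeted and smooth processes one pair of sites at a time, through a sandwich inequality.

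The same inequality applies to $D$ sites, but its two sides then differ by a power of $D$. One might hope to close this gap by using the whole nuggeted distribution, which does determine the smooth one. We show that this generally fails at subexponential sample sizes. For events involving a growing number of sites, no method improves the power of $D$ in the sandwich bound from $\exp(D^{o(1)})$ replicates. For events involving a fixed number $k$ of sites, the power improves from $1/a$ to exactly $1/(a+2/k)$. These results concern a nonparametric class of smooth processes, which we now define.

### 1.1 Tail Dependence at Many Sites

Consider a smooth process observed at $D\ge2$ sites,
$$X_i^*=RW_i,\qquad 0<W_i\le D,\qquad \mathbb E W_i=1,\qquad i=1,\dots,D.\tag{1}$$
Here $R$ is standard Pareto and independent of the *profile* $\boldsymbol W$. Every spectral measure with standard margins can be written with $W_i\ge0$ and $\sum_iW_i=D$, so these models are dense among tail dependence structures.

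Write $x_{(1)}\ge\dots\ge x_{(D)}$ for the ordered entries of a vector, and set $\theta_k^*=\mathbb EW_{(k)}$. Then
$$\Pr\{X^*_{(k)}>x\}\le\theta_k^*/x\quad\text{for all }x>0,\text{ with equality for }x\ge D.\tag{2}$$
Thus $\theta_k^*$ measures how often at least $k$ sites are extreme together. The value $\theta_1^*$ is the extremal coefficient (Schlather and Tawn, 2003), and $\theta_D^*$ is the $D$-site version of the upper tail dependence coefficient $\chi$. We write $\mathcal W_{D,k}$ for the class of profiles in (1) with $\theta_k^*\ge1/D$.

### 1.2 The Log-Laplace Nugget

The nuggeted process is
$$X_i=\epsilon_iX_i^*,\qquad \epsilon_i=\exp(\zeta_i/a),\tag{3}$$
where the $\zeta_i$ have density $e^{-|y|}/2$ and are independent of each other and of $\boldsymbol X^*$. A process with tail index $\alpha^*$ and nugget index $\alpha_0$ is put on this scale by raising it to the power $\alpha^*$, which gives $a=\alpha_0/\alpha^*$. Throughout, $a$ is known and $a\ge2$. The latter is the condition in Theorem 2 of Shi et al. (2026a).

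Let $U_i=\epsilon_i/\mathbb E\epsilon_i$. The nuggeted counterpart $\theta_k$ of $\theta_k^*$ is the expected $k$th largest of the $U_iW_i$. Applying their sandwich argument to the $k$ highest sites, and then to the $D-k+1$ lowest, gives
$$\theta_k^*\,\mathbb E\min_{i\le k}U_i\ \le\ \theta_k\ \le\ \theta_k^*\,\mathbb E\max_{i\le D-k+1}U_i.\tag{4}$$
The two sides of (4) differ by a factor of order $\{k(D-k+1)\}^{1/a}$.

### 1.3 The Recovery Problem

Let $K_k(n,D)$ be the infimum of those $K\ge1$ for which some statistic $L$ of $n$ independent copies of $\boldsymbol X$, possibly randomised, satisfies
$$\Pr(L\le\theta_k^*\le KL)\ge2/3\quad\text{for every profile in }\mathcal W_{D,k}.\tag{5}$$
Without a nugget, counting exceedances in (2) achieves $K\to1$ as $D\to\infty$ with $n\ge D^6$. Any growth of $K_k$ in that range is therefore caused by the nugget.

The Laplace characteristic function has no zeros, so $\theta_k^*$ is identifiable. Damek et al. (2014) study the corresponding inverse problem for multivariate regular variation, and Bücher et al. (2026) study high-dimensional tail estimation without noise.

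The closest quantitative work that we know concerns *noisy population recovery*. Polyanskiy et al. (2017) and De et al. (2017) consider a random binary $D$-vector observed through independent bit flips. They show that estimating the probability of the zero vector to fixed additive accuracy takes $\exp\{\Theta(D^{1/3})\}$ samples. Their scale reappears below as the point at which $K_k$ becomes bounded. Our results give the optimal *multiplicative* error below that scale, for continuous heavy-tailed vectors. To our knowledge, the exponents $1/(a+2/k)$ are new.

The proofs borrow several tools. Lower bounds by moment matching follow Lepski et al. (1999) and Cai and Low (2011). Our matching weights extend the dual polynomials for the OR function of Špalek (2008) and Bun and Thaler (2013), which are related to approximate inclusion–exclusion (Linial and Nisan, 1990). Carpentier et al. (2021) combined Chebyshev polynomials with unbiased estimates of exponentials in a Gaussian sequence model. The random partition in Section 3 is the colour coding of Alon et al. (1995).

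## 2. Limits of Tail Equivalence

### 2.1 Construction

Our examples use profiles with two or three levels, assigned to sites at random. Two such profiles differ only in the distribution of the number of sites at each level. All proofs are in the Appendix.

**Theorem 1 (Indistinguishable Smooth Processes).** Let $a\ge2$, $1\le k\le D$, and let $m\ge2$ be an integer. In each case below there are two exchangeable profiles in $\mathcal W_{D,k}$ with the same margins on every set of at most $m$ sites, whose nuggeted laws are within $3\cdot2^{-m}$ in total variation, and whose values of $\theta_k^*$ have ratio at least

(a) $\ 2^{-l-2}\{D/(144\,l^2m^3)\}^{1/(a+2/l)}$, if $l$ is an integer with $1\le l\le k\le D/2$;

(b) $\ \frac12\{D/(128\,m^3)\}^{1/a}$, if $k=D$;

(c) $\ \frac15\{k(D-k+1)/(2^{18}m^{10})\}^{1/a}$, if $k\ge2048\,m^7$.

For fixed $a$, taking $m$ to be a small power of $D$ makes the ratio grow polynomially, while the distance between the nuggeted laws decays faster than any power of $D$. The examples can also be given a Gaussian component.

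**Corollary 1 (Transformed Gaussian Scale Mixtures).** Let $Z$ be a centred Gaussian process with unit variance and continuous paths on a compact domain, with correlations in $(0,1)$ between distinct sites. Let $g=1/(1-\Phi)$ and $\phi\in(1/2,1)$, and replace (1) by
$$X_i^*=(RW_i)^{\phi}\,g\{Z(\boldsymbol s_i)\}^{1-\phi},$$
with $Z$ independent of $(R,\boldsymbol W)$ and nugget index $\alpha_0=a/\phi$. Define $\theta_k^*$ as the limit of $\Pr\{X^*_{(k)}>x\}/\Pr(X_1^*>x)$. Then Theorem 1 holds with each ratio divided by a constant depending only on $Z$ and $\phi$. Both processes satisfy the hypotheses of Theorem 2 of Shi et al. (2026a).

### 2.2 Optimal Recovery Factors

Parts (a) and (b) of Theorem 1 cannot be improved beyond constants.

**Theorem 2 (Exact Order).** Let $a\ge2$ and $n\ge D^6$. Then
$$K_k(n,D)\asymp\left(1+\frac{D}{\log^3n}\right)^{1/(a+2/k)},\qquad K_D(n,D)\asymp\left(1+\frac{D}{\log^3n}\right)^{1/a}.$$
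The implied constants depend only on $k$ in the first relation, and are absolute in the second. The lower bounds hold for every $n\ge2$.

For example, take $a=2$ and $n=D^C$ with $C\ge6$. Up to logarithms, the extremal coefficient can be located within a factor $D^{1/4}$. The factor is $D^{1/3}$ for exceedances at two or more sites, and $D^{1/2}$ for exceedances at all sites. Increasing $C$ changes only the constants.

The next result gives the power of $D$ for every $k$.

**Theorem 3 (All Exceedance Counts).** Fix $a\ge2$, and let $D\to\infty$ with $n\ge D^6$ and $\log n=D^{o(1)}$. Then, uniformly in $1\le k\le D$,
$$K_k(n,D)=\{k(D-k+1)\}^{1/(a+2/k)}\,D^{o(1)}.$$
The lower bound does not need $n\ge D^6$.

In this regime, the sandwich bound (4) has the optimal exponent whenever $k\to\infty$. The loss is largest when $k$ and $D-k$ are both of order $D$, where it is $D^{2/a+o(1)}$.

A smooth process may vary little between neighbouring gauges. Even exact local constancy changes only the exponent.

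**Corollary 2 (Replicated Sites).** Suppose each $X_i^*$ is shared by a known block of $r$ sites with independent nuggets, so that $D$ and $k$ count blocks. Then Theorem 2 holds with $ra$ in place of $a$ in the exponents, and with constants that also depend on $r$.

### 2.3 Numerical Illustration

The constants in Theorem 1 are conservative, so we give a direct calculation at the size of the precipitation analysis in Shi et al. (2026a).

**Illustration 1.** Let $D=590$, $n=675$ and $b=16^{1/a}$. Start from a flat profile. In the first model, divide one random site by $b$. In the second, divide either no site or two random sites by $b$, with equal probability. Normalise both profiles to mean one.

The values of $\theta_D^*$ have ratio $(1+b)/2$, which is about $2.50$, $1.37$ and $1.16$ for $a=2$, $5$ and $10$. The laws of the two complete nuggeted datasets are within $0.31$ in total variation (Appendix A.4). Hence $K_D(675,590)\ge(1+b)/2$.

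## 3. Inference

We now describe the estimators that attain Theorem 2. Put $\Psi(y)=e^{\max(y,0)/4}-1$. For $\lambda\ge0$, define
$$f_\lambda=e^{-\lambda\Psi},\qquad h_\lambda(y)=\begin{cases}f_\lambda(y)-f_\lambda'(y),&y>0,\\1,&y\le0.\end{cases}$$
For an integer $m\ge2$, let $F$ be the Fejér polynomial, given by $F(\cos2t)=\sin^2(mt)/(m^2\sin^2t)$. Write
$$Q(y)=\{yF(y)\}^4=\sum_{j=0}^{4m}q_jy^j.$$
Given transformed observations $Y_1,\dots,Y_D$, a number $\Lambda>0$ and a set $I$ of sites, let
$$V=\#\{i:Y_i>0\},\qquad\gamma=\frac1{4\sqrt{m\Lambda}},\qquad H_I=\sum_{j=0}^{4m}q_j\prod_{i\in I}h_{j\gamma}(Y_i).\tag{6}$$

**Fixed $k$.** Take $Y_i=a\log(X_i/D)$ and
$$m=\left\lfloor\min\left\{\frac{\log n}{100k},D^{1/3}\right\}\right\rfloor,\qquad B=(D/m^3)^{1/(a+2/k)},\qquad\Lambda=D/B^a.$$
In each replicate, assign the sites independently and uniformly to groups $I_1,\dots,I_k$, and compute
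$$T=\mathbf 1(V\le\Lambda)\prod_{c=1}^k(1-H_{I_c})+B^{-1}\mathbf 1(V>\Lambda).\tag{7}$$

The first term has conditional mean zero unless the smooth process exceeds the threshold in every group. This survives the truncation at $\Lambda$ because the upper tail of the log-nugget is memoryless. The second term uses the fact that a large number of exceedances is itself evidence of a high smooth process. Balancing the two terms produces the exponent $1/(a+2/k)$. Only exceedances of the threshold $D$ enter (7), so it can be computed from censored data.

**The case $k=D$.** Take $Y_i=a\log(D/X_i)$, $m=\lfloor\min\{(\log n)/100,D^{1/3}\}\rfloor$, $B=(D/m^3)^{1/a}$ and $\Lambda=m^3$. Compute
$$T=\mathbf 1(V\le\Lambda)\,H_{\{1,\dots,D\}}.\tag{8}$$
This statistic uses uncensored observations.

In both cases, $L$ in (5) is a constant multiple of $D\bar T$, where $\bar T$ is the average over replicates.

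## 4. Discussion

Pairwise tail equivalence under a log-Laplace nugget does not extend to a dimension-free equivalence. Over the class (1), and with $n\ge D^6$, we found the exact order of the loss for fixed $k$ and for $k=D$. We also found its exponent for every $k$ when $\log n=D^{o(1)}$. The lower bounds remain valid if the data are censored or $a$ is unknown.

These results do not contradict the pairwise theorem of Shi et al. (2026a), and they do not prevent accurate estimation within a correctly specified parametric family. They show that such accuracy for multi-site coefficients of the smooth process rests on assumptions beyond (1). The loss is modest when $a$ is large compared with $\log D$. It is also bounded in $D$, at the level of (4), for a nugget that is bounded away from zero and infinity.

Our estimators serve to establish sharpness, and we have not optimised their constants or the condition $n\ge D^6$. The $D^{o(1)}$ factor in Theorem 3 remains undetermined for intermediate $k$.

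## Appendix A. Technical Proofs

We write $\|\cdot\|$ for the total absolute mass of a signed measure, so that the total variation distance is $\|P-P'\|/2$. A finitely supported signed measure $\omega$ on the integers has *order $m$* if $\sum_j\omega_jp(j)=0$ for every polynomial $p$ of degree at most $m$. Affine changes of the support preserve this property.

### A.1 Proof of Theorem 1

**Lemma 1.** Let $b\ge1$, and let $1\le m\le M$ and $d$ be integers with $8b^aM^2\le md$. Let $P_j$ be the law of $(\epsilon_1,\dots,\epsilon_d)$ after a uniformly random set of $j$ coordinates is multiplied by $b$. If $\omega$ has order $m$ and is supported on $\{0,\dots,M\}$, then
$$\Big\|\sum_j\omega_jP_j\Big\|\le\|\omega\|\,2^{-m}/3.$$
The same holds with division by $b$ in place of multiplication.

*Proof.* The assumptions give $M\le d$. Put $\tau=b^a$. On the scale of $\zeta$, each chosen coordinate is shifted by $\pm\log\tau$. Let $1+\psi$ be the likelihood ratio of the shifted Laplace law to the unshifted one. Then $\mathbb E\psi(\zeta)=0$, and direct integration gives
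$$v:=\mathbb E\psi(\zeta)^2=\tfrac23\tau+\tfrac13\tau^{-2}-1\le\tfrac23\tau.\tag{9}$$
Averaging the product of likelihood ratios over the chosen set gives
$$\frac{dP_j}{dP_0}=\sum_{S\subseteq\{1,\dots,d\}}p_{|S|}(j)\prod_{i\in S}\psi(\zeta_i),\qquad p_s(j)=\frac{j(j-1)\cdots(j-s+1)}{d(d-1)\cdots(d-s+1)}.\tag{10}$$
The products in (10) are orthogonal in $L^2(P_0)$, with squared norms $v^{|S|}$.

The sum $\sum_j\omega_jp_s(j)$ vanishes for $s\le m$. For $s>m$ its absolute value is at most $\frac12\|\omega\|(M/d)^s$, because $0\le p_s(j)\le(M/d)^s$ and $\sum_j\omega_j=0$. Since $vM^2/d\le m/12$ and $s!\ge(s/e)^s$, the Cauchy–Schwarz inequality yields
$$\Big\|\sum_j\omega_jP_j\Big\|^2\le\frac{\|\omega\|^2}4\sum_{s>m}\frac{(vM^2/d)^s}{s!}\le\frac{\|\omega\|^2}4\sum_{s>m}4^{-s}=\frac{\|\omega\|^24^{-m}}{12}.\qquad\square$$

**Lemma 2.** Let $l,m\ge1$ and $\rho\ge2l$ be integers.

(i) There is an $\omega$ of order $m$ on $\{0,\dots,l\}\cup\{\rho i^2:1\le i\le m\}$ with
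$$\omega_l=1,\qquad\sum_{j\le l}|\omega_j|\le2^l,\qquad\sum_{j>l}|\omega_j|\le4(2l/\rho)^l.$$

(ii) There is an $\omega$ of order $m$ on $\{0,1\}\cup\{4i^2:1\le i\le m\}$ with $\omega_0=1$ and $\|\omega\|\le4$.

*Proof.* On the node set in (i), let $u_j=\prod_{j'\ne j}(j-j')^{-1}$. These are divided difference weights on $m+l+1$ nodes, so $u$ has order $m$. For $j\le l$,
$$\left|\frac{u_j}{u_l}\right|=\binom lj\prod_{i=1}^m\frac{\rho i^2-l}{\rho i^2-j}\le\binom lj.$$
Next, $\prod_{1\le i'\le m,\,i'\ne i}|i^2-i'^2|=(m-i)!\,(m+i)!/(2i^2)$. It follows that
$$\left|\frac{u_{\rho i^2}}{u_0}\right|=\frac{l!}{\prod_{j=1}^l(\rho i^2-j)}\cdot\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le\frac{2\,l!}{\prod_{j=1}^l(\rho i^2-j)}.\tag{11}$$
The right side is at most $2(2l/\rho)^li^{-2}$, and $|u_0|\le|u_l|$. So $\omega=u/u_l$ proves (i).

For (ii), take $l=1$, $\rho=4$ and $\omega=u/u_0$. By (11), $\sum_{j>1}|\omega_j|\le\sum_{i\ge1}2/(4i^2-1)=1$. The weights sum to zero, so $|\omega_1|\le2$. $\square$

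**From signed measures to profiles.** For $\boldsymbol w\in[1,D]^D$, let $P_{\boldsymbol w}$ be the law obtained by permuting $\boldsymbol w$ uniformly at random and multiplying by the nuggets. Lemma 1 can be applied to any $d$ coordinates of $\boldsymbol w$ with the others held fixed, since appending independent coordinates and permuting cannot increase $\|\cdot\|$.

In each case below we construct a signed measure $\nu$ on such vectors, with total mass zero and
$$\Big\|\sum_{\boldsymbol w}\nu_{\boldsymbol w}P_{\boldsymbol w}\Big\|\le3\cdot2^{-m}\|\nu\|.\tag{12}$$
Let $A=\|\nu\|/2$. Draw $\boldsymbol w$ from $\nu^+/A$ or from $\nu^-/A$, and permute it at random.

In the setting of Lemma 1, the probability of any pattern on at most $m$ coordinates is a polynomial in $j$ of degree at most $m$. Our $\nu$ will be a linear combination of order-$m$ measures of that kind. The two random vectors therefore share all margins on at most $m$ sites, and in particular have a common coordinate mean $\mu\in[1,D]$.

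Dividing by $\mu$ gives two profiles with entries in $[1/D,D]$, so both lie in $\mathcal W_{D,k}$. Multiplication by $R/\mu$ cannot increase total variation. By (12), the nuggeted laws are within $3\cdot2^{-m}$.

If the claimed ratio is at most one, we can take both profiles constant. We may therefore assume that $b\ge1$ in (a) and (b).

**Case (a).** Let $b=\{D/(144l^2m^3)\}^{1/(a+2/l)}$ and $\rho=\lceil2lb^{1/l}\rceil\le3lb^{1/l}$. Take $\omega$ from Lemma 2(i). Give weight $\omega_j$ to the vector with $k-l+j$ entries equal to $b$ and the rest equal to one.

Hold $k-l$ of the high entries fixed. Lemma 1 applies to the other $d=D-k+l\ge D/2$ coordinates with $M=\rho m^2$, since $8b^aM^2\le72l^2b^{a+2/l}m^4=mD/2$. This gives (12).

The $k$th largest entry is $b$ if $j\ge l$, and one otherwise. We have $\omega_l=1$ and $\sum_{j>l}|\omega_j|\le4/b$. Hence $\mu\theta_k^*\ge b/A$ under $\nu^+/A$, while $\mu\theta_k^*\le1+4/A$ under $\nu^-/A$. Since $A\le2^{l-1}+2$, the ratio is at least $b/(A+4)\ge2^{-l-2}b$.

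**Case (b).** Let $b=\{D/(128m^3)\}^{1/a}$, and take $\omega$ from Lemma 2(ii). Give weight $\omega_j$ to the vector with $j$ entries equal to one and the rest equal to $b$. Lemma 1, with division, $d=D$ and $M=4m^2$, gives (12). The minimum entry is always one under $\nu^-/A$. Under $\nu^+/A$ it equals $b$ with probability $1/A\ge1/2$.

**Case (c).** We lower sites in two stages. They are hidden first among the high sites, and then among the low sites. Put $M=4m^2$ and
$$b_1^a=\frac k{2048m^7},\qquad b_2^a=\max\left\{1,\frac{D-k+1}{128m^3}\right\}.$$
Since $a\ge2$, we have $1\le b_1b_2\le D$. Take $\omega$ from Lemma 2(ii).

Let $\boldsymbol w_j$ have $k-Mj$ entries equal to $b_1b_2$, $Mj$ entries equal to $b_2$, and $D-k$ entries equal to one. The count $Mj$ is at most $M^2$, and $8b_1^aM^4=mk$. Applying Lemma 1 to the first $k$ coordinates gives
$$\Big\|\sum_j\omega_jP_{\boldsymbol w_j}\Big\|\le\tfrac43\,2^{-m}.$$

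For $j\ge1$, obtain $\boldsymbol w_{j,j'}$ from $\boldsymbol w_j$ by lowering $j'$ of the middle entries to one. Consider $M$ of the middle coordinates together with the $D-k$ low coordinates. Among these, $M-j'$ remain at level $b_2$. If $b_2>1$, then $8b_2^aM^2=m(D-k+1)$, and Lemma 1 gives
$$\Big\|\sum_{j'}\omega_{j'}P_{\boldsymbol w_{j,j'}}\Big\|\le\tfrac43\,2^{-m}.$$
If $b_2=1$, this sum is zero. Now set
$$\nu=\sum_j\omega_j\delta_{\boldsymbol w_j}-\sum_{j\ge1}\omega_j\sum_{j'}\omega_{j'}\delta_{\boldsymbol w_{j,j'}}=\delta_{\boldsymbol w_0}-\sum_{j,j'\ge1}\omega_j\omega_{j'}\delta_{\boldsymbol w_{j,j'}}.$$
We may assume $b_1b_2>1$. The $k$th largest entry is $b_1b_2$ for $\boldsymbol w_0$, and one for every other vector in the last expression. Since $\sum_{j\ge1}|\omega_j|\le3$, we have $2\le\|\nu\|\le10$, and the left side of (12) is at most $\frac{16}32^{-m}$. Thus (12) holds, and the ratio is at least $b_1b_2/A\ge b_1b_2/5$. $\square$

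### A.2 Proof of Theorem 2

#### A.2.1 Lower bounds

Take $m=\lceil\log_2n\rceil+4$ in Theorem 1. The laws of the two samples are then within $3/16$ in total variation. Suppose the two coefficients have ratio greater than $K$. Then the two events in (5) are disjoint. They cannot both have probability at least $2/3$ under their respective laws, as this would force a distance of at least $1/3$. Hence
$$K_k(n,D)\ \text{is at least each applicable ratio in Theorem 1 with } m=\lceil\log_2n\rceil+4.\tag{13}$$
Part (a) with $l=k$, part (b), and the bound $K_k\ge1$ give the lower bounds. When $D<2k$, the first claimed order is bounded in terms of $k$, so $K_k\ge1$ suffices.

#### A.2.2 Auxiliary results for the upper bounds

**Lemma 3.** We have $Q(1)=1$, $\sum_j|q_j|\le81^m$, and $0\le Q(e^{-s})\le(1+m^2s/20)^{-4}$ for $s\ge0$.

*Proof.* The identity $F(\cos2t)=m^{-2}\sum_{j,j'=1}^m\cos\{2(j-j')t\}$ shows that $F$ is a convex combination of Chebyshev polynomials of degree less than $m$. By their recurrence, each has absolute coefficient sum at most $3^m$. This proves the first two claims.

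For $0<t\le\pi/4$, we claim that
$$m^2\csc^2(mt)-\csc^2t\ge m^2/10.$$
If $t\le\pi/(2m)$, use the identity $m^2\csc^2(mt)=\sum_{j=0}^{m-1}\csc^2(t+j\pi/m)$. Its last term is $\csc^2(\pi/m-t)\ge m^2/\pi^2$. If $t>\pi/(2m)$, then $\sin t\ge2\sqrt2\,t/\pi\ge\sqrt2/m$, so the difference is at least $m^2/2$.

Multiplying by $\sin^2t$ gives $F(y)\le\{1+m^2(1-y)/20\}^{-1}$ on $[0,1]$. Therefore
$$e^{-s}F(e^{-s})\le\{e^s+m^2(e^s-1)/20\}^{-1}\le(1+m^2s/20)^{-1}.\qquad\square$$

**Lemma 4.** Let $Y_i=z_i+E_i$, where the $z_i$ are fixed and the $E_i$ are independent standard exponentials. Put $\mathcal E=\{i:Y_i>0\}$, $J_I=\sum_{i\in I}\Psi(z_i)$ and $\kappa=(m^3/\Lambda)^{1/2}/80$. Given $\mathcal E$, the statistics $H_I$ for disjoint sets $I$ are independent, and
$$\mathbb E(H_I\mid\mathcal E)=Q(e^{-\gamma J_I})\in[0,(1+\kappa J_I)^{-4}].$$
If $|\mathcal E|\le\Lambda$, then also $\mathbb E(H_I^2\mid\mathcal E)\le e^{10m}$.

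*Proof.* Let $x\ge0$ and let $E$ be standard exponential. Integration by parts gives $\mathbb E(f-f')(x+E)=f(x)$ for $f=f_\lambda$ and for $f=f_\lambda^2$. On $(0,\infty)$ we have $h_\lambda^2=f_\lambda^2-(f_\lambda^2)'+(f_\lambda')^2$. Hence
$$\mathbb Eh_\lambda(x+E)=f_\lambda(x),\qquad\mathbb Eh_\lambda(x+E)^2=f_\lambda(x)^2+\mathbb Ef_\lambda'(x+E)^2.$$
Put $t=\lambda\Psi(x)$. Then $|f_\lambda'(x+E)|\le\frac14(\lambda+t)e^{E/4}e^{-t}$, and $\mathbb Ee^{E/2}=2$. The second moment is therefore at most
$$e^{-2t}\{1+(\lambda^2+t^2)/4\}\le1+\lambda^2.$$

Given $\mathcal E$, the $Y_i$ remain independent. For $i\in\mathcal E$, memorylessness shows that $Y_i$ has the law of $\max(z_i,0)+E$. For $i\notin\mathcal E$, we have $z_i\le0$ and $h_\lambda(Y_i)=1=f_\lambda(z_i)$. Thus $\prod_{i\in I}h_\lambda(Y_i)$ has conditional mean $e^{-\lambda J_I}$ and conditional second moment at most $e^{\lambda^2|\mathcal E|}$.

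The statement about the mean follows from Lemma 3, since $m^2\gamma/20=\kappa$. For the second moment, note that $(4m\gamma)^2\Lambda=m$. Minkowski's inequality then gives the bound $81^{2m}e^m\le e^{10m}$. $\square$

**Lemma 5.** Let $n\ge D^6$ and $p=\theta_k^*/D$. Suppose that a statistic $T$ of one replicate satisfies, throughout $\mathcal W_{D,k}$,
$$\beta_1p\le\mathbb ET\le\beta_2p,\qquad\mathbb ET^2\le Cn^{1/10},$$
where $\beta_1\ge cD^{-1/2}$. Then $K_k(n,D)\le3\beta_2/\beta_1$ for all $D\ge D_0(c,C)$.

*Proof.* We have $\mathbb ET\ge cD^{-5/2}$. By Chebyshev's inequality,
$$\Pr\{|\bar T-\mathbb ET|>\mathbb ET/2\}\le4Cc^{-2}D^5n^{-9/10}\le4Cc^{-2}D^{-2/5}.$$
Outside this event, $L=2D\bar T/(3\beta_2)$ satisfies $L\le\theta_k^*\le3\beta_2L/\beta_1$. $\square$

We also use an elementary bound. If $S\ge0$ and $\Pr(S>x)\le\theta/x$ for all $x>0$, then
$$\mathbb E\min\{1,(S/x)^a\}=\int_0^1\Pr(S>xt^{1/a})\,dt\le\frac a{a-1}\frac\theta x\le\frac{2\theta}x.\tag{14}$$

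The choice $L=1/D$ shows that $K_k\le D^2$. We may therefore assume that $D$ exceeds a constant, which depends on $k$ in A.2.3 and is absolute in A.2.4. In both subsections, $1\le B\le D^{1/2}$ and $D/m^3\asymp1+D/\log^3n$, so it suffices to prove $K_k=O(B)$.

#### A.2.3 Upper bound for fixed $k$

For large $D$ we have $m\ge2k$. The choices in Section 3 give $\Lambda=m^3B^{2/k}\ge2k$ and $\kappa=B^{-1/k}/80$.

Write $\zeta_i=E_i-E_i'$ with independent standard exponentials. Put $x_i=a\log(X_i^*/D)$ and $z_i=x_i-E_i'$, so that $Y_i=z_i+E_i$. Condition on $\boldsymbol x$, $\boldsymbol z$, $\mathcal E$ and the groups. By Lemma 4, the statistic (7) has conditional mean
$$G=\mathbf 1(V\le\Lambda)\prod_{c=1}^k\{1-Q(e^{-\gamma J_{I_c}})\}+B^{-1}\mathbf 1(V>\Lambda)\ge0.$$
The same lemma gives $\mathbb ET^2\le(1+e^{5m})^{2k}\le4^kn^{1/10}$.

*Upper bound on the mean.* The first term of $G$ is at most one. It vanishes unless every group contains a site with $z_i>0$. This requires $x_{(k)}>0$, which has probability $p$ by (2).

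For the second term, $V>\Lambda$ requires more than $\Lambda/2$ exceedances outside the $k-1$ sites with the largest $x_i$. Since $\Pr(\zeta_i>y)\le e^{-y}$ for all real $y$, Markov's inequality gives
$$\Pr(V>\Lambda\mid\boldsymbol x)\le\min\{1,2De^{x_{(k)}}/\Lambda\}\le2\min\{1,(BX^*_{(k)}/D)^a\}.$$
By (2) and (14), $\Pr(V>\Lambda)\le4Bp$. Hence $\mathbb ET\le5p$.

*Lower bound on the mean.* Select the $k$ sites with the largest $x_i$, breaking ties by index. Consider the event that $x_{(k)}>2$, that $E_i'\le1$ at all selected sites, and that these sites fall in different groups. By (2), its probability is at least $pe^{-2/a}2^{-k}k!/k^k$.

On this event, $J_{I_c}\ge\Psi(1)\ge1/4$ for every $c$. Each factor in the product is then at least $1-(1+\kappa/4)^{-4}\ge\kappa/2$. Whatever the value of $V$, we obtain
$$G\ge\min\{(\kappa/2)^k,B^{-1}\}=160^{-k}/B.$$
Thus $\mathbb ET\ge c_kp/B$, with $c_k>0$ depending only on $k$. Lemma 5 gives $K_k\le15B/c_k$.

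#### A.2.4 Upper bound for $k=D$

Here $\kappa=1/80$, and $m\ge2$ for large $D$. Write $-\zeta_i=E_i-E_i'$, $x_i=a\log(D/X_i^*)$ and $z_i=x_i-E_i'$. By Lemma 4, the statistic (8) satisfies $\mathbb ET^2\le n^{1/10}$. Its conditional mean is $\mathbf 1(V\le\Lambda)Q(e^{-\gamma J})\ge0$, where $J=\sum_i\Psi(z_i)$.

The event $X^*_{(D)}>2BD$ has probability $p/(2B)$. On it, $J=0$ and $\mathbb E(V\mid\boldsymbol x)\le D(2B)^{-a}\le\Lambda/4$. By Markov's inequality, $\mathbb ET\ge p/(4B)$.

For the other direction, let $i$ be the first site at which $X_i^*$ is smallest, and put $S=X_i^*e^{E_i'/a}$. Since $1+\kappa J\ge\kappa e^{\max(z_i,0)/4}$,
$$Q(e^{-\gamma J})\le80^4\min(1,e^{-z_i})=80^4\min\{1,(S/D)^a\}.$$
By (2) and $\mathbb Ee^{E_i'/a}\le2$, we have $\Pr(S>x)\le2\theta_D^*/x$. So (14) gives $\mathbb ET\le4\cdot80^4p$. Lemma 5 yields $K_D=O(B)$, with an absolute constant. $\square$

### A.3 Proof of Theorem 3

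By passing to subsequences, it suffices to treat $k$ constant and $k\to\infty$. The first case is Theorem 2. In the second, replacing $1/(a+2/k)$ by $1/a$ changes the claimed expression by a factor $D^{o(1)}$.

For the upper bound, take $T=\mathbf 1\{X_{(k)}>D\}$. The nuggets at the $k$ highest sites all exceed $k^{-1/a}$ with probability $\{1-1/(2k)\}^k\ge1/2$. Hence (2) gives $\mathbb ET\ge pk^{-1/a}/2$.

Also, $X_{(k)}$ is at most $X^*_{(k)}$ times the largest nugget at the $d=D-k+1$ lowest sites. That maximum is independent of $X^*_{(k)}$, and its mean is at most $\int_0^\infty\min(1,dx^{-a})\,dx\le2d^{1/a}$. Hence $\mathbb ET\le2d^{1/a}p$. Lemma 5 gives $K_k\le12(kd)^{1/a}$ for large $D$.

For the lower bound, use (13), where now $m=D^{o(1)}$. If $k\ge2048m^7$, Theorem 1(c) gives the result. Otherwise $k=D^{o(1)}$, so $k\le D/2$ eventually. Apply Theorem 1(a) with $l=\min\{k,\lfloor\sqrt{\log D}\rfloor\}$. Then $l\to\infty$ and $2^l=D^{o(1)}$, so the ratio is $D^{1/a+o(1)}$, as required. $\square$

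### A.4 Proofs of the Corollaries and Illustration 1

**Corollary 1.** Put $G(\boldsymbol s)=g\{Z(\boldsymbol s)\}^{(1-\phi)/\phi}\ge1$. After raising to the power $1/\phi$, the nuggeted vector is (3) multiplied coordinatewise by the independent variables $G(\boldsymbol s_i)$. This preserves equality of margins and cannot increase total variation.

The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) states that $\mathbb E\sup Z<\infty$ and $\Pr(\sup Z>\mathbb E\sup Z+t)\le e^{-t^2/2}$ for $t>0$. We have $g(z)\le C(1+z)e^{z^2/2}$ for $z\ge0$, and $(1-\phi)/\phi<1$. Hence $\Gamma=\mathbb E\sup_{\boldsymbol s}G(\boldsymbol s)$ is finite.

For any integrable $S\ge0$ independent of $R$, we have $x\Pr(RS>x)=\mathbb E\min(x,S)\to\mathbb ES$. The new coefficient is therefore the expected $k$th largest of the $W_iG(\boldsymbol s_i)$, divided by $\mathbb EG(\boldsymbol s_1)$. The numerator lies between $\mathbb EW_{(k)}$ and $\Gamma\,\mathbb EW_{(k)}$, so each ratio falls by a factor of at most $\Gamma$.

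The same limit shows that $X_i^*$ and $\min(X_i^*,X_j^*)$ have regularly varying tails of index $\alpha^*=1/\phi$. Together with $\alpha_0\ge2\alpha^*$ and the assumption on the correlations, these are the hypotheses of the cited theorem. $\square$

**Corollary 2.** For the lower bound, treat each block as one coordinate in Lemma 1. By (9) and convexity, $v$ is replaced by
$$(1+v)^r-1\le\{(2b^a+1)/3\}^r-1\le\tfrac23b^{ra}.$$
Thus Lemma 1 and Theorem 1 hold with $ra$ in place of $a$.

For the upper bound, use the block minima when $k$ is fixed, and the block maxima when $k=D$. With $ra$ in place of $a$, the noise in $Y_i$ has the law of $\tilde\zeta=r\min_{j\le r}\zeta_j$ in both cases.

Let $f$ and $\bar F$ be the Laplace density and survival function. Both $e^tf(t)$ and $e^t\bar F(t)$ increase from zero and are constant for $t\ge0$. The density of $\tilde\zeta$ is $f(y/r)\bar F(y/r)^{r-1}$. It therefore has the form $e^{-y}N(y)$, where $N$ increases from zero and is constant for $y\ge0$. This density is the convolution of the standard exponential density with the measure $e^{-y}\,dN(y)$, which must then be a probability measure on $(-\infty,0]$. So $\tilde\zeta=E-E'$, with $E$ standard exponential and $E'\ge0$ independent of it.

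Sections A.2.3 and A.2.4 use only two further facts about $E'$. The first is $\Pr(E'\le1)\ge1/2$. Here we replace $1$ by a median $t_r$ of $E'$, and the event $x_{(k)}>2$ by $x_{(k)}>1+t_r$. The second is a moment bound, which becomes
$$\mathbb Ee^{E'/(ra)}=\{1+1/(ra)\}\,\mathbb Ee^{-\tilde\zeta/(ra)}\le2r\,\mathbb Ee^{\zeta_1/a}\le3r.$$
These changes affect only the constants. $\square$

**Illustration 1.** In the notation of Lemma 1, the two laws before multiplication by the common scale are $P_1$ and $(P_0+P_2)/2$. In (10), their densities differ only in the terms with $|S|=2$. The squared $L^2(P_0)$ distance is therefore $v^2/\{2D(D-1)\}$.

The second density is at least $1/2$. So the chi-squared divergence of the first law from the second is at most $v^2/\{D(D-1)\}$, and the same bound holds for the Kullback–Leibler divergence. With $\tau=16$, (9) gives $v<9.67$. By Pinsker's inequality, the total variation distance between the two samples is at most
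$$\left(\frac{675\times9.67^2}{2\times590\times589}\right)^{1/2}<0.31.$$
This is below $1/3$, so the argument leading to (13) applies. The expected minima of the unnormalised profiles are $1/b$ and $(1+1/b)/2$, and the normalising constants agree. Their ratio is $(1+b)/2$. $\square$
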